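# Two slopes can be better than one: worst-case regret of small area prediction with correlation between measurement error and sampling error

Claude

*Autonomous unpublished manuscript*

## Abstract

Small area models often use a covariate estimated from the same survey as the response. The functional measurement error model places no assumptions on the true covariate values, but the existing theory for its empirical predictor does. We ask how much must be lost by estimating the parameters when the true covariates are arbitrary. We consider $n$ areas, $p\le n$ covariates, and normal errors with known positive definite covariance matrices. Regret is the excess of the total relative mean squared prediction error over that of the predictor with known parameters.

For $p=1$ and an explicit configuration of two covariance matrices, every plug-in predictor has worst-case regret of order at least $\sqrt n$, whatever estimator is plugged in. A weighted average of two plug-in predictors has bounded regret in that configuration. Its regret is at most a constant times $p\log(en/p)$ in every configuration. When $n\ge 26p$, there are configurations in which no predictor improves on this order. One plug-in predictor has regret bounded in $n$ if the covariance matrices are equal, or if $p=1$, the errors are uncorrelated, and the variance ratios are bounded.

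## 1 Introduction

The Conservation Effects Assessment Project (CEAP) records soil erosion and water runoff on a sample of cropland. Berg and Mosaferi (2021) predict erosion in Iowa counties with estimated runoff as the covariate. The two estimates come from one sample, so their errors are correlated. The estimated correlation varies between counties from $-0.84$ to $1$.

Ybarra and Lohr (2008) extend the model of Fay and Herriot (1979) to covariates with functional measurement error. Ybarra (2003) and Berg and Mosaferi (2021) allow this error to be correlated with the sampling error. Bell et al. (2019) compare the functional model with the structural model, which gives the true covariate a distribution.

The attraction of the functional predictor is that, with known parameters, its mean squared prediction error (MSPE) is the same for all values of the true covariates. The guarantees for estimated parameters lack this property. The consistency theorem of Berg and Mosaferi (2021), for example, requires the empirical variance of the true covariate to have a positive limit. Their MSPE decomposition also uses a simplifying independence assumption.

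We ask how closely the total known-parameter MSPE can be matched with no condition on the true covariates, and whether a better parameter estimator is all that is needed. With correlated errors and unequal covariance matrices, it need not be enough. Two very different slopes can fit the data equally well and promise the same MSPE. Any predictor that commits to one slope then loses order $n^{-1/2}$ per area in the worst case. Averaging two fitted predictors reduces the loss to order $n^{-1}$.

Our methods build on work outside the measurement error literature. Jiang et al. (2011) and Xie et al. (2012) choose the parameters of a shrinkage predictor by minimizing an unbiased risk estimate (Stein, 1981). Ghosh et al. (2025) obtain fast rates for this approach with fixed side information. Our averaging step is the star algorithm of Audibert (2007), and its analysis uses an idea of Liang et al. (2015). Selection is known to be inferior to averaging when all candidates are wrong (Juditsky et al., 2008). In our lower bound the model is correctly specified.

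The closest upper bounds concern aggregation of affine estimators (Dalalyan and Salmon, 2012; Bellec, 2018; Peng, 2026), where competing with $M$ candidates costs order $\log M$. Bellec and Yang (2020) obtain bounded regret for ordered linear smoothers, and our Lemma 1 follows their chaining argument. The functional predictors form a continuum that is neither ordered nor bounded. We control its size uniformly in the true covariates by counting sign patterns of polynomials.

Section 2 defines the predictors and gives the upper bound. Section 3 examines when one slope is enough and gives a lower bound for all predictors. Section 4 discusses limitations. The proofs are in the appendices.

## 2 Model and Predictor

For $i=1,\dots,n$, let

$$
Y_i=\theta_i+e_i,\qquad W_i=x_i+u_i, \tag{1}
$$

$$
\theta_i=\beta_0+\beta^\top x_i+b_i. \tag{2}
$$

The $x_i\in\mathbb R^p$ are fixed and unknown, and $1\le p\le n$. The $b_i$ are $N(0,\sigma_b^2)$, the vectors $(u_i^\top,e_i)^\top$ are $N(0,\Psi_i)$, and all of these are independent. The matrices

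$$
\Psi_i=\begin{pmatrix}\Psi_{uui}&\Psi_{uei}\\ \Psi_{uei}^\top&\psi_{eei}\end{pmatrix}
$$

are known and positive definite. The parameter $\omega=(\beta_0,\beta,\sigma_b^2)$ ranges over $\Omega=\mathbb R^{p+1}\times[0,\infty)$. The letters $c$ and $C$, without subscripts, denote positive constants that are absolute unless stated otherwise.

### 2.1 Predictor with Known Parameters

Put $s_i=\psi_{eei}^{1/2}$, $\varepsilon_i=e_i/s_i$, and $c_i=\Psi_{uei}/\psi_{eei}$. Define the following functions of $\omega$:

$$
v_i=Y_i-\beta_0-\beta^\top W_i,\qquad
V_i=\sigma_b^2+\psi_{eei}-2\beta^\top\Psi_{uei}+\beta^\top\Psi_{uui}\beta,
$$

$$
k_i=1-\beta^\top c_i,\qquad h_i=\frac{s_ik_iv_i}{V_i},\qquad g_i=\frac{s_i^2k_i^2}{V_i}\in[0,1].
$$

At the true parameter, $h_i=E(\varepsilon_i\mid v_i)$. The predictor of Ybarra (2003) and Berg and Mosaferi (2021), and its MSPE, are

$$
\tilde\theta_i(\omega)=Y_i-s_ih_i(\omega),\qquad M_{1i}(\omega)=\psi_{eei}\{1-g_i(\omega)\}.
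$$

For any predictor $\hat\theta$, define the regret and the worst-case regret by

$$
R(\hat\theta;\omega,x)=\sum_{i=1}^n\frac{E(\hat\theta_i-\theta_i)^2-M_{1i}(\omega)}{\psi_{eei}},\qquad
R^*(\hat\theta)=\sup_{\omega,x}R(\hat\theta;\omega,x).
$$

Bounded regret corresponds to the familiar average cost of order $1/n$ for estimating parameters.

### 2.2 Estimation of Parameters

Up to the constant $n$, Stein's unbiased estimate of the total relative risk of $\tilde\theta(\omega)$ is

$$
S(\omega)=\|h(\omega)\|^2-2\sum_i g_i(\omega).
$$

The corresponding estimate for $(1-\lambda)\tilde\theta(\omega)+\lambda\tilde\theta(\omega')$ is

$$
S(\omega,\omega',\lambda)=(1-\lambda)S(\omega)+\lambda S(\omega')-\lambda(1-\lambda)\|h(\omega)-h(\omega')\|^2 .
$$

We estimate $\omega$ twice.

1. Choose $\hat\omega_1$ to minimize $S(\omega)$ over $\Omega$, to within an additive tolerance of 1.
2. Choose $\hat\omega_2$ to minimize $\min_{0\le\lambda\le1}S(\hat\omega_1,\omega,\lambda)$ over $\Omega$, to within 1. Let $\hat\lambda$ minimize the quadratic $S(\hat\omega_1,\hat\omega_2,\lambda)$ over $[0,1]$.

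Both criteria are continuous and at least $-2n$. Measurable choices therefore exist in any countable dense subset of $\Omega$.

### 2.3 Predictors with Estimated Parameters

The one-slope and two-slope predictors are

$$
\hat\theta^{(1)}=\tilde\theta(\hat\omega_1),\qquad
\hat\theta^{(2)}=(1-\hat\lambda)\tilde\theta(\hat\omega_1)+\hat\lambda\tilde\theta(\hat\omega_2).
$$

Let $\kappa$ be the largest ratio between corresponding diagonal entries of two of the $\Psi_i$. Let $\Lambda$ be the largest condition number of their correlation matrices. For $p=1$, we have $\Lambda=(1+\rho)/(1-\rho)$, where $\rho$ is the largest absolute correlation. Put

$$
H=p\,\bigl[\,1+\log\min\{n/p,\ \Lambda\log(e\kappa)\}\,\bigr].
$$

**Theorem 1.** *Under (1) alone, for all fixed $\theta$ and $x$,*

$$
E\sum_i\frac{(\hat\theta^{(2)}_i-\theta_i)^2}{\psi_{eei}}
\le\inf_{\omega\in\Omega}E\sum_i\frac{\{\tilde\theta_i(\omega)-\theta_i\}^2}{\psi_{eei}}+CH. \tag{3}
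$$

*Under (1) and (2),*

$$
R^*(\hat\theta^{(2)})\le CH,\qquad R^*(\hat\theta^{(1)})\le C\sqrt{nH}.
$$

**Remark 1.** The true covariates may be constant, collinear, or of arbitrary leverage, and $\sigma_b^2$ may be zero. Letting $\sigma_b^2\to\infty$ in (3) shows that $\hat\theta^{(2)}$ exceeds the total relative risk of the direct estimator by at most $CH$, even if (2) is false.

**Remark 2.** The proof of (3) also applies when the terms of the loss and of $S$ carry weights $w_i\in(0,1]$. One multiplies the coordinates of the set in Lemma 3 by $w_i$ and uses $w_i^2\le w_i$. In particular, the regret in the unscaled sum of MSPEs can be made at most $CH\max_i\psi_{eei}$.

## 3 Worst-Case Comparisons

### 3.1 Correlated Errors, Unequal $\Psi_i$

Let $p=1$. A *single-slope predictor* is any predictor of the form

$$
\hat\theta_i=Y_i-\hat a_i-\hat\gamma_i(Y_i-\hat\beta W_i),
$$

where $\hat\beta$, $\hat a_i$, and $\hat\gamma_i$ are arbitrary statistics, subject only to $(\hat a_i,\hat\gamma_i)=(\hat a_l,\hat\gamma_l)$ whenever $\Psi_i=\Psi_l$. This class contains $\tilde\theta(\hat\omega)$ for every estimator $\hat\omega$. It also contains the empirical Ybarra–Lohr and naive Fay–Herriot predictors.

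Let $n$ be a multiple of 4, and consider the configuration

$$
\Psi_i=\begin{pmatrix}4&-1\\-1&1\end{pmatrix}\ \ (i\le 3n/4),\qquad
\Psi_i=\begin{pmatrix}12&3\\3&1\end{pmatrix}\ \ (i>3n/4). \tag{4}
$$

The two correlations are $-0.50$ and about $0.87$. Put $\omega_0=(0,0,1)$ and $\omega_1=(0,1,1)$.

**Theorem 2.** *In configuration (4), the following hold for all sufficiently large $n$.*

*(a) Every single-slope predictor satisfies*

$$
\max_{j=0,1}\ \sup_x R(\hat\theta;\omega_j,x)\ge c\sqrt n .
$$

*(b) The empirical predictor of Berg and Mosaferi (2021), which uses the moment estimator of the slope, satisfies $R(\hat\theta;\omega_0,0)\ge cn$.*

In (4), $\kappa=3$ and $\Lambda<14$, so $H$ is bounded. By Theorem 1, the best worst-case regret among single-slope predictors has exact order $\sqrt n$, while the regret of $\hat\theta^{(2)}$ is bounded.

**Remark 3.** When $x=0$, the data have the same distribution under $\omega_0$ and $\omega_1$. Both known-parameter predictors have relative MSPE $1/2$ in every area, and every other slope does worse in total. Now give the $x_i$ a variance of order $n^{-1/2}$. The wrong slope costs order $\sqrt n$, but the data do not reliably reveal which slope is wrong. Averaging avoids the choice. At $x=0$, the midpoint of the two predictors has average relative MSPE $13/32$.

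### 3.2 Equal $\Psi_i$ or Uncorrelated Errors

For one covariate and bounded variance ratios, the failure in Theorem 2(a) requires both correlation and unequal covariance matrices.

**Theorem 3.** *(a) If all $\Psi_i$ are equal, then $R^*(\hat\theta^{(1)})\le Cp$.*

*(b) If $p=1$ and $\Psi_{uei}=0$ for all $i$, then $R^*(\hat\theta^{(1)})$ is at most a constant that depends only on $\kappa$.*

Part (a) concerns the setting of Efron and Morris (1972) and follows from a convexity property. Part (b) needs a separate argument.

### 3.3 Correlations Near One

**Theorem 4.** *(a) In every configuration, every predictor has $R^*(\hat\theta)\ge1$.*

*(b) If $n\ge26p$, there is a configuration with all $\psi_{eei}=1$ in which every predictor has*

$$
R^*(\hat\theta)\ge\frac{p}{40}\log\lfloor n/p\rfloor .
$$

*For $p=1$, this configuration has $\kappa\le5$ and $\Lambda\le20n^8$.*

Thus, for $n\ge26p$, the minimax regret in the least favorable configuration has exact order $p\log(en/p)$, and $\hat\theta^{(2)}$ attains it. For $p=1$, the term $\log\Lambda$ in Theorem 1 cannot be replaced by a function of $\Lambda$ of smaller order.

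## 4 Discussion

The total MSPE of the functional predictor with known parameters can be matched, up to $CH$ in relative terms, without assumptions on the true covariates. With correlated errors, this may require leaving the class of plug-in predictors. Two fitted slopes are enough.

The results concern orders of magnitude. The constants are not optimized, and we make no claim about numerical gains in CEAP. The guarantees are for totals over areas, they treat the $\Psi_i$ as known, and the minimizations in Section 2.2 are not convex in $\omega$. Predictors from a structural model generally use different slopes in different areas, so Theorem 2 does not cover them. We have not determined whether the dependence on $\kappa$ is necessary, or whether Theorem 3(b) extends to $p>1$.

## Appendix A: Uniform Bounds for the Family of Predictors

For $t=(d,m)\in\mathbb R^n\times\mathbb R^n$ and $r>0$, put

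$$
\|t\|_r=\max(\|t\|/r,\ \|d\|_\infty).
$$

A set $\mathcal T\subset[-1,1]^n\times\mathbb R^n$ has *local dimension at most* $K\ge1$ if the following holds for all $r>0$ and $0<\epsilon\le1$. The set $\mathcal T_r=\{t\in\mathcal T:\|t\|\le r\}$ can be covered by at most $(e/\epsilon)^K$ balls of $\|\cdot\|_r$-radius $\epsilon$.

**Lemma 1.** *Let $\mathcal T$ have local dimension at most $K$. Let $z\sim N(0,I_n)$ and $f_t=(d_iz_i+m_i)_{i\le n}$. For $0<\eta\le1$,*

$$
E\sup_{\mathcal T}\bigl(\|t\|^2-2\|f_t\|^2\bigr)_+\le CK,\qquad
E\sup_{\mathcal T}\Bigl(\bigl|z^\top f_t-\textstyle\sum_id_i\bigr|-\eta\|f_t\|^2\Bigr)_+\le CK/\eta .
$$

*Proof.* Let $X_t$ be either of the processes

$$
z^\top f_t-\sum_i d_i=\sum_i\{d_i(z_i^2-1)+m_iz_i\},
$$

$$
\|f_t\|^2-\|t\|^2=\sum_i\{d_i^2(z_i^2-1)+2d_im_iz_i\}.
$$

For $t,\tilde t\in\mathcal T_r$, we have $|d_i^2-\tilde d_i^2|\le2|d_i-\tilde d_i|$ and

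$$
\|(d_im_i-\tilde d_i\tilde m_i)_i\|\le\|m-\tilde m\|+r\|d-\tilde d\|_\infty .
$$

Bernstein's inequality and the normal tail bound give

$$
P\{|X_t-X_{\tilde t}|>C\|t-\tilde t\|_r(r\sqrt u+u)\}\le2e^{-u}.
$$

This also holds with $\tilde t=0$.

For $j\ge0$, take a net in $\mathcal T_r$ of radius $2^{1-j}$ and size at most $e^{K(1+j)}$. Join each $t$ to $0$ through its nearest net points. There are at most $e^{2K(1+j)}$ links at level $j$. Apply the increment bound to each, with $3(1+j)(K+u)$ in place of $u$. Summing over $j$ shows that, with probability at least $1-2e^{-u}$,

$$
\sup_{\mathcal T_r}|X_t|\le C\{r\sqrt{K+u}+K+u\}.
$$

Use this for every $l\ge0$, with $r_l=2^l\sqrt{K+u}/\eta$ and with $u+l+1$ in place of $u$. On the shell $r_{l-1}<\|t\|\le r_l$,

$$
|X_t|-\eta\|t\|^2\le\frac{K+u}{\eta}\bigl\{C2^l\sqrt{l+2}+C(l+2)-4^{l-1}\bigr\}.
$$

The expression in braces is bounded above uniformly in $l$. On $\mathcal T_{r_0}$, we have $|X_t|\le C(K+u)/\eta$. Integrating the tail bound gives

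$$
E\sup_{\mathcal T}(|X_t|-\eta\|t\|^2)_+\le CK/\eta .
$$

The second process with $\eta=1/2$ gives the first claim. The second claim follows from the first process and the identity

$$
-\eta\|f_t\|^2=-\tfrac\eta2\|t\|^2+\tfrac\eta2(\|t\|^2-2\|f_t\|^2).\qquad\square
$$

**Lemma 2.** *For $0<\epsilon\le1/2$, the set $\Omega$ can be divided into at most $\{e\Lambda\log(e\kappa)/\epsilon\}^{Cp}$ cells with the following property. Each cell has constants $\tilde V_i>0$ and $\tilde g_i$ such that, for every $\omega$ in the cell, there is $\zeta>0$ with*

$$
|\zeta V_i(\omega)/\tilde V_i-1|\le C\epsilon,\qquad|g_i(\omega)-\tilde g_i|\le C\epsilon\qquad(i=1,\dots,n).
$$

*Proof.* Rescale the variables so that all diagonal entries of the $\Psi_i$ lie in $[1,\kappa]$. Put $q=p+2$ and $\Gamma_i=\operatorname{diag}(\Psi_i,1)$. The correlation matrix of $\Gamma_i$ has condition number at most $\Lambda$.

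Let $a$ be the vector $(-\beta^\top,1,\sigma_b)^\top$ scaled to unit length. Then $a^\top\Gamma_ia=\zeta V_i$, with $\zeta$ free of $i$. Also, $g_i$ is the squared cosine, in the inner product $\Gamma_i$, between $a$ and the $(p+1)$th coordinate vector.

Put $\delta=\epsilon/(2\sqrt\Lambda)$ and $\tau=(\kappa q)^{-1/2}$. Define

$$
l_j=\lfloor\delta^{-1}\log(1+|a_j|/\tau)\rfloor,\qquad
\tilde a_j=\operatorname{sign}(a_j)\,\tau(e^{\delta l_j}-1).
$$

Then $|a_j-\tilde a_j|\le\delta(|a_j|+\tau)$. If $D_i^2$ is the diagonal part of $\Gamma_i$, it follows that

$$
\|D_i(a-\tilde a)\|\le\delta(\|D_ia\|+1)\le2\delta\|D_ia\|.
$$

Hence $\|\Gamma_i^{1/2}(a-\tilde a)\|\le\epsilon\|\Gamma_i^{1/2}a\|$. Index the cells by $\tilde a$, and compute $\tilde V_i$ and $\tilde g_i$ from $\tilde a$. Both inequalities follow.

By concavity, $\sum_jl_j\le L=q\delta^{-1}\log(1+\sqrt\kappa)$. The number of cells is therefore at most

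$$
2^q\binom{q+\lfloor L\rfloor}{q}\le\{2e(1+L/q)\}^q.\qquad\square
$$

Now fix $\theta$ and $x$, and put $U_i=W_i-c_iY_i$. The $U_i$ are independent of $\varepsilon\sim N(0,I_n)$, and

$$
h_i(\omega)=g_i(\omega)\varepsilon_i+m_i(\omega),\qquad
m_i(\omega)=\frac{s_ik_i(k_i\theta_i-\beta_0-\beta^\top U_i)}{V_i}. \tag{5}
$$

We use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995). *If $N\ge q$, then $N$ real polynomials of degree at most $D$ in $q$ variables have at most $(8eDN/q)^q$ sign vectors in $\{-1,0,1\}^N$.* Polynomials may be repeated to ensure $N\ge q$.

**Lemma 3.** *For all $\theta$, $U$, and $\omega$, the set*

$$
\mathcal T=\bigl\{\lambda\bigl(g(\omega')-g(\omega),\ m(\omega')-m(\omega)\bigr):0\le\lambda\le1,\ \omega'\in\Omega\bigr\}
$$

*has local dimension at most $CH$. If the $\Psi_i$ are equal, it has local dimension at most $Cp$.*

*Proof.* Let $t(\omega')$ be the point with $\lambda=1$. Its $2n$ coordinates have the form $P_j(\omega')/V_j(\omega')$, where $V_{n+i}=V_i$ and $P_j$ is a polynomial of degree at most 2 in $q=p+2$ variables.

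It suffices to cover two sets, each by $\exp\{CH\log(e/\epsilon)\}$ pieces of diameter $C\epsilon$. The first is the set of vectors $g(\omega')$, in the maximum norm. The second is the set of directions $t(\omega')/\|t(\omega')\|$, in the Euclidean norm. Grids for $\lambda$ and for the length of the point then complete the cover. We give one construction for each term of the minimum in $H$.

*The bound involving $\Lambda$ and $\kappa$.* Lemma 2 covers the vectors $g(\omega')$. Within a cell, the direction of $t(\omega')$ is within $C\epsilon$ of the direction of the polynomial map $F(\omega')=(P_j(\omega')/\tilde V_j)_j$.

We count directions of $F$ by the sampling argument of Dudley (1978). Suppose that $M$ of them are pairwise at least $\epsilon$ apart. A uniformly random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. By the union bound, some $N=q+\lceil2\pi\epsilon^{-1}\log M\rceil$ hyperplanes separate all pairs. Warren's bound gives $M\le(16eN/q)^q$. With $y=q^{-1}\log M$, this implies

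$$
e^y\le16e(2+2\pi y/\epsilon),
$$

so $y\le C\log(e/\epsilon)$. Multiplying by the number of cells gives the required bound.

If the $\Psi_i$ are equal, no cells are needed. The directions are exactly those of $(P_j)_j$, and $g$ has equal coordinates. This gives local dimension at most $Cp$.

*The bound involving $n/p$.* The signs of the quadratics $s_i^2k_i^2-l\epsilon V_i$, for integers $0\le l\le1/\epsilon$, determine $g$ to within $\epsilon$. There are at most $\{Cn/(p\epsilon)\}^q$ such sign vectors.

A direction is a unit vector $(\zeta P_j/V_j)_j$ with $\zeta>0$. Outside some set $J$ of $p$ indices, its coordinates are at most $p^{-1/2}$ in absolute value. There are at most $(2en/p)^p$ choices of $J$. At most $(3/\epsilon)^p$ balls of radius $\epsilon$ cover the possible coordinates in $J$. Each remaining coordinate is determined to within $\epsilon/\sqrt n$ by the signs of

$$
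\zeta P_j-l\epsilon n^{-1/2}V_j,\qquad|l|\le\lceil\epsilon^{-1}\sqrt{n/p}\,\rceil .
$$

These are at most $10n^{3/2}p^{-1/2}/\epsilon$ cubic polynomials in the $p+3$ variables $(\zeta,\omega')$. They have at most $\{C(n/p)^{3/2}/\epsilon\}^{p+3}$ sign vectors. The logarithm of the total count is at most $Cp\log\{en/(p\epsilon)\}$. $\square$

## Appendix B: Proofs of the Theorems

### B.1 Proof of Theorem 1

Fix $\theta$, $x$, and $\omega$. Define

$$
f(\omega')=h(\omega')-h(\omega),\qquad
X(\omega')=\varepsilon^\top f(\omega')-\sum_i\{g_i(\omega')-g_i(\omega)\}.
$$

Apply Lemmas 1 and 3 conditionally on $U$, using (5). For $0<\eta\le1$, there is $Z_\eta\ge0$ with $EZ_\eta\le CH/\eta$ such that

$$
\lambda|X(\omega')|\le\eta\lambda^2\|f(\omega')\|^2+Z_\eta
\qquad(0\le\lambda\le1,\ \omega'\in\Omega). \tag{6}
$$

Write $f_j=f(\hat\omega_j)$, $\hat S=S(\hat\omega_1,\hat\omega_2,\hat\lambda)$, and $D=S(\omega)-\hat S+2$. Optimality of $\hat\lambda$ gives

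$$
\hat\lambda^2\|f_2-f_1\|^2\le S(\hat\omega_1)-\hat S\le D .
$$

The definitions of $\hat\omega_2$ and $\hat\omega_1$ give

$$
\hat S-1\le S(\hat\omega_1,\omega,\tfrac12)\le S(\omega)+\tfrac12-\tfrac14\|f_1\|^2 .
$$

Thus $\|f_1\|\le2\sqrt D$ and $\hat\lambda\|f_2\|\le3\sqrt D$.

The loss of a predictor $(Y_i-s_ih_i)_i$ is $\|\varepsilon-h\|^2$. Expanding this square, the loss of $\hat\theta^{(2)}$ minus the loss of $\tilde\theta(\omega)$ is

$$
\hat S-S(\omega)-2(1-\hat\lambda)X(\hat\omega_1)-2\hat\lambda X(\hat\omega_2)
\le2-D+26\eta D+4Z_\eta .
$$

Taking $\eta=1/26$ proves (3). Taking $\omega$ to be the true parameter and averaging over $b$ gives $R^*(\hat\theta^{(2)})\le CH$.

The same expansion for $\hat\theta^{(1)}$ gives

$$
R(\hat\theta^{(1)};\omega,x)\le E\{S(\hat\omega_1)-S(\omega)\}+2\eta E\|f_1\|^2+CH/\eta . \tag{7}
$$

The first term is at most 1. Since $S\to0$ as $\sigma_b^2\to\infty$, we have $S(\hat\omega_1)\le1$, and therefore

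$$
\|h(\hat\omega_1)\|^2\le2n+1. \tag{8}
$$

Also $E\|h(\omega)\|^2=\sum_ig_i\le n$, so $E\|f_1\|^2\le Cn$. Since $H\le n$, we may take $\eta=\sqrt{H/n}$ in (7). $\square$

### B.2 Proof of Theorem 2

*Step 1: two optimal slopes.* Let $P_*$ denote the model with $x=0$, $\beta_0=0$, and $\sigma_b^2=1$. For $\alpha\in\mathbb R^6$, let $h_i^\alpha$ be an affine function of $(Y_i,W_i)$, with three coefficients for each of the two groups in (4). A single-slope predictor equals $Y-h^{\hat\alpha}$, where $\hat\alpha$ belongs to the closed set $\mathcal A$ on which the two pairs of coefficients of $(Y,W)$ are linearly dependent. Put

$$
Q(\alpha)=n^{-1}E_*\|\varepsilon-h^\alpha\|^2 .
$$

This is a strictly convex quadratic that does not depend on $n$.

Under $P_*$, the value $(0,\beta,1)$ is a true parameter for every $\beta$. Among the $\alpha$ with slope $\beta$, the unique minimizer of $Q$ therefore gives $h(0,\beta,1)$. The minimum is $1-G(\beta)$, where $G(\beta)=n^{-1}\sum_ig_i(0,\beta,1)$.

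In the two groups, $c_i=-1$ and $c_i=3$, respectively, and $g_i=\frac12-c_i\beta(1-\beta)/V_i$. Hence

$$
G(\beta)=\frac12-\frac{6\beta^2(1-\beta)^2}{(2+2\beta+4\beta^2)(2-6\beta+12\beta^2)} .
$$

The remaining points of $\mathcal A$ use $W$ alone, and there $Q\ge5/8$. Thus $Q$ has exactly two minimizers $\alpha_0,\alpha_1$ on $\mathcal A$. They give $h(\omega_0)$ and $h(\omega_1)$.

*Step 2: two priors.* Put

$$
y_i=\frac{Y_i}{\sqrt2},\qquad w_i=\frac{Y_i-W_i}{\sqrt2\,(1-c_i)} .
$$

Then $h(\omega_0)=y/\sqrt2$ and $h(\omega_1)=w/\sqrt2$. Under $P_*$, both $y_i$ and $w_i$ have variance 1 and covariance $1/\sqrt2$ with $\varepsilon_i$. Their correlation $r_i$ is $3/4$ in the first group and $1/4$ in the second, so $\sum_i(1-r_i^2)=9n/16$. Set

$$
\delta=\frac{16}{3\sqrt n},\qquad\delta_i=\frac{\delta(1-r_i^2)}{1-\delta}.
$$

Let $P_0$ have parameter $\omega_0$ and independent $x_i\sim N(0,8\delta_i)$. Let $P_1$ have parameter $\omega_1$ and independent $x_i\sim N(0,2\delta_i)$. Each changes only one entry of the covariance matrix of $(\varepsilon_i,y_i,w_i)$. Under $P_0$ the variance of $w_i$ becomes $1+\delta_i$, and under $P_1$ the variance of $y_i$ does.

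The log likelihood ratio of the data under $P_0$ and $P_1$ is $(\delta/2)\sum_i(w_i^2-y_i^2)$. It converges in law to $N(8,16)$ under $P_0$ and to $N(-8,16)$ under $P_1$. By the Neyman–Pearson lemma, uniformly over all tests $\hat\jmath$,

$$
P_0(\hat\jmath\ne0)+P_1(\hat\jmath\ne1)\ge2\Phi(-2)-o(1). \tag{9}
$$

*Step 3: reduction to a test.* Put

$$
Q_{nj}(\alpha)=n^{-1}E_j(\|\varepsilon-h^\alpha\|^2\mid Y,W).
$$

The regret averaged over the $j$th prior is $\bar R_j=nE_j\{Q_{nj}(\hat\alpha)-Q_{nj}(\alpha_j)\}$. Let $\mathcal A_k$ consist of the points of $\mathcal A$ that are at least as close to $\alpha_k$ as to $\alpha_{1-k}$. We claim that

$$
\sqrt n\,E_j\Bigl\{Q_{nj}(\alpha_k)-\inf_{\mathcal A_k}Q_{nj}\Bigr\}\to0\qquad(j,k=0,1). \tag{10}
$$

The coefficients of the quadratic $Q_{nj}$ are averages of independent polynomials of degree at most 2 in normal variables. Their means differ from the coefficients of $Q$ by $O(n^{-1/2})$. The norm $B_n$ of the coefficient vector of $\sqrt n(Q_{nj}-Q)$ therefore has bounded fourth moment.

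For small $c$, on the event $B_n\le c\sqrt n$, a minimizer $\check\alpha$ of $Q_{nj}$ over $\mathcal A_k$ exists and lies in a fixed ball. Because $\alpha_k$ uniquely minimizes $Q$ on the closed set $\mathcal A_k$, we have $\check\alpha\to\alpha_k$ in probability. Since $Q(\alpha_k)\le Q(\check\alpha)$,

$$
0\le\sqrt n\{Q_{nj}(\alpha_k)-Q_{nj}(\check\alpha)\}\le CB_n\|\check\alpha-\alpha_k\|.
$$

The expectation on this event tends to zero. The complementary event has probability $O(n^{-2})$. Its contribution also vanishes, by $Q_{nj}\ge0$ and the Cauchy–Schwarz inequality. This proves (10).

Choose $\hat\jmath$ so that $\hat\alpha\in\mathcal A_{\hat\jmath}$. By (10), uniformly over single-slope predictors,

$$
\bar R_j\ge\tfrac34\sqrt n\,\bigl[E_j\{D_j\,I(\hat\jmath\ne j)\}-o(1)\bigr], \tag{11}
$$

where $D_j=\tfrac43\sqrt n\,\{Q_{nj}(\alpha_{1-j})-Q_{nj}(\alpha_j)\}$.

*Step 4: the cost of an error.* The variable $D_j$ can be negative, and the test can depend on it, so we need its distribution. Its mean is $\frac{2}{3\sqrt n}\sum_i\delta_i\to2$. It equals $4/(3\sqrt n)$ times a sum of independent quadratic forms in $(y_i,w_i)$, identically distributed within groups. Since

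$$
E_*(\varepsilon_i\mid y_i,w_i)=\frac{y_i+w_i}{\sqrt2\,(1+r_i)},
$$

these forms converge to

$$
\pm\frac{1-r_i}{2(1+r_i)}(w_i^2-y_i^2).
$$

Under $P_*$, the variance of $w_i^2-y_i^2$ is $4(1-r_i^2)$. Thus $D_j$ has bounded second moment and converges in law to $N(2,17/105)$. As $17/105<1/4$, for standard normal $N$,

$$
\lim E_j(1-D_j)_+\le\tfrac12E(N-2)_+<0.005 .
$$

Now $D_jI(\hat\jmath\ne j)\ge I(\hat\jmath\ne j)-(1-D_j)_+$, and $\Phi(-2)>0.022$. From (9) and (11),

$$
\tfrac12(\bar R_0+\bar R_1)\ge\tfrac34\sqrt n\,\{0.017-o(1)\}.
$$

This proves (a).

*Step 5: the moment estimator.* The slope estimator of Berg and Mosaferi (2021) is

$$
\hat\beta=\frac{n^{-1}\sum_i(Y_iW_i-\Psi_{uei})-\bar Y\bar W}{n^{-1}\sum_i(W_i^2-\Psi_{uui})-\bar W^2}.
$$

Under $P_*$, the numerator and denominator, multiplied by $\sqrt n$, have a nonsingular centered normal limit. So $\hat\beta$ converges in law to a continuously distributed variable $B$.

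Within each group, the empirical second moment matrix of $(1,\varepsilon_i,Y_i,W_i)$ converges to a positive definite limit. Consequently,

$$
n^{-1}\|\varepsilon-h^{\hat\alpha}\|^2\ge\{1-o_p(1)\}Q(\hat\alpha)\ge\{1-o_p(1)\}\{1-G(\hat\beta)\}.
$$

Fatou's lemma gives $\liminf n^{-1}R(\hat\theta;\omega_0,0)\ge\frac12-EG(B)>0$. $\square$

### B.3 Proof of Theorem 3

*Part (a).* Write $h_i=\alpha^\top(W_i^\top,Y_i)^\top+\alpha_0$, and let $\ell$ be the last column of $\Psi$ divided by $s$. Then $g_i=\alpha^\top\ell$, and $\alpha$ lies in the ellipsoid $\alpha^\top\Psi\alpha\le\alpha^\top\ell$.

Conversely, take any $\alpha_0$ and any interior point $\alpha=(\alpha_W,\alpha_Y)$ with $\alpha_Y\ne0$. These coefficients arise from

$$
\beta_0=-\alpha_0/\alpha_Y,\qquad\beta=-\alpha_W/\alpha_Y,\qquad
\sigma_b^2=(\alpha^\top\ell-\alpha^\top\Psi\alpha)/\alpha_Y^2 .
$$

The closure of the set of pairs $(h(\omega),g(\omega))$ is therefore convex. It follows that $S(\hat\omega_1,\omega,\lambda)\ge\inf S\ge S(\hat\omega_1)-1$ for all $\omega$ and $\lambda$. So $\hat\omega_2=\hat\omega_1$ is a valid choice in Section 2.2. The proof of Theorem 1, with the last assertion of Lemma 3, gives the result.

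*Part (b).* Constants may now depend on $\kappa$. By Theorem 1, we may assume $n\ge4$. Rescale so that $s_i^2$ and $t_i^2=\Psi_{uui}$ lie in $[1,\kappa]$. At the true parameter, put

$$
A=1+\sigma_b^2,\qquad V=A+\beta^2,\qquad\tau^2=n^{-1}\sum_i(x_i-\bar x)^2,
$$

$$
B=A+V\tau^2,\qquad\Xi=\frac{n\beta^2}{VB}.
$$

Then $V\le V_i\le\kappa V$. Primes denote the same quantities at another parameter $\omega'$. We prove

$$
E\{S(\hat\omega_1)-S(\omega)\}\le1-c\,\Xi,\qquad E\|f_1\|^2\le C(1+\Xi). \tag{12}
$$

Since $\Lambda=1$, the theorem then follows from (7) with a small constant $\eta$.

Let $z_i=v_i/\sqrt{V_i}$ and $T_i=W_i+\beta t_i^2v_i/V_i$. Then $z\sim N(0,I_n)$ is independent of $T$. The $T_i$ are independent normal variables with means $x_i$ and variances $t_i^2(s_i^2+\sigma_b^2)/V_i$. These variances lie between $cA/V$ and $CA/V$.

For $f=h(\omega')-h(\omega)$, substitution gives $f_i=d_i^*z_i+m_i^*$, where

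$$
d_i^*=\frac{s_i(s_i^2+\sigma_b^2+\beta\beta't_i^2-V_i')}{\sqrt{V_i}\,V_i'},\qquad
m_i^*=-\frac{s_i\{\beta_0'-\beta_0+(\beta'-\beta)T_i\}}{V_i'} .
$$

Using $h_i(\omega)=\sqrt{g_i}\,z_i$, we obtain

$$
S(\omega')-S(\omega)=\|f\|^2+2\chi+2\sum_i\sqrt{g_i}\,(z_if_i-d_i^*), \tag{13}
$$

where

$$
\chi=\beta(\beta'-\beta)\sum_i\frac{s_i^2t_i^2}{V_iV_i'} .
$$

*The first bound in (12).* It suffices to find a fixed $\omega'$ with $E\{S(\omega)-S(\omega')\}\ge c\,\Xi$.

Suppose first that $B/V\ge1/(6\kappa^3)$. For $0<\lambda\le1/2$, take $\omega'=(\beta_0+\lambda\beta\bar x,(1-\lambda)\beta,\sigma_b^2)$. Then $V_i'\ge V_i/4$, $0\le V_i-V_i'\le2\lambda\beta^2t_i^2$, and

$$
f_i=\frac{s_i\lambda\beta(W_i-\bar x)}{V_i'}+\frac{s_iv_i(V_i-V_i')}{V_iV_i'} .
$$

The last sum in (13) has mean zero, so

$$
E\{S(\omega)-S(\omega')\}\ge\frac{n\beta^2}{V^2}\{c\lambda-C\lambda^2(1+\tau^2)\}.
$$

Take $\lambda$ to be a small multiple of $1/(1+\tau^2)$. The claim follows because $1+\tau^2\le CB/V$.

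Suppose instead that $B/V<1/(6\kappa^3)$. Take $\omega'=(\beta_0+\beta\bar x,0,2\kappa^2B)$. Then $\sum_iE(v_i')^2\le\kappa nB$ and $2\kappa^2B\le V_i'\le3\kappa^2B$. Hence

$$
ES(\omega')\le\Bigl(\frac14-\frac23\Bigr)\frac n{\kappa^2B},\qquad
ES(\omega)=-\sum_ig_i\ge-\frac{\kappa n}V\ge-\frac n{6\kappa^2B}.
$$

The difference is at least $n/(4\kappa^2B)\ge c\,\Xi$.

*The second bound in (12).* Given $W$, the $Y_i$ are independent normal variables with variances at least $A$. The residual sum of squares from regressing $Y$ on $(1,W)$ is therefore stochastically at least $A\chi^2_{n-2}$. It exceeds $An/4$ with probability at least $1-Ce^{-cn}$.

Since $\|h(\omega')\|\ge\|v(\omega')\|/(\kappa V')$, inequality (8) shows that, on this event, $\hat\omega_1$ belongs to

$$
\Omega_0=\{\omega':V'\ge\sqrt A/(4\kappa)\}.
$$

We always have $\|f_1\|^2\le4n+2+2\|z\|^2$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $C$ to $E\|f_1\|^2$.

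On $\Omega_0$,

$$
|d_i^*|\le\kappa\sqrt A/V'+3/2\le C .
$$

Given $T$, the coordinates of $(d^*,m^*)$ have denominators $V_i'$. The vector of numerators lies in a fixed linear space of dimension at most 5, corresponding to the monomials $1,\beta_0',\beta',(\beta')^2,(\sigma_b')^2$.

On each cell of Lemma 2, $(d^*,m^*)$ is therefore within coordinatewise relative error $C\epsilon$ of a fixed linear space of dimension at most 5. In any norm, a ball of radius $C$ in such a space is covered by $(C/\epsilon)^5$ balls of radius $\epsilon$. After division by a constant, the set of $(d^*,m^*)$ with $\omega'\in\Omega_0$ thus has local dimension at most $C$. The same holds for $(\sqrt{g_i}d_i^*,\sqrt{g_i}m_i^*)_i$.

Lemma 1 now gives $Z\ge0$ with $EZ\le C$ such that, throughout $\Omega_0$,

$$
\|m^*\|^2\le2\|f\|^2+Z,\qquad
\Bigl|\sum_i\sqrt{g_i}\,(z_if_i-d_i^*)\Bigr|\le\tfrac14\|f\|^2+Z .
$$

Put $S_T=\sum_i(T_i-\bar T)^2$ and $\Xi_T=n^2\beta^2/(V^2S_T)$. Since $\|m^*\|\ge|\beta'-\beta|\sqrt{S_T}/(\kappa V')$, we have $|\chi|\le C\sqrt{\Xi_T}\,\|m^*\|$. When $\hat\omega_1\in\Omega_0$, (13) therefore yields

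$$
1\ge\tfrac12\|f_1\|^2-2Z-C\sqrt{\Xi_T(2\|f_1\|^2+Z)} .
$$

Thus $\|f_1\|^2\le C(1+Z+\Xi_T)$.

It remains to bound $E\Xi_T$. Diagonalizing the covariance matrix of the centered $T$ shows that $S_T\ge c(A/V)\chi^2_{n-1}(\nu)$, with noncentrality $\nu\ge cn\tau^2V/A$. If $J$ is Poisson with mean $\nu/2$, then

$$
E\frac1{\chi^2_{n-1}(\nu)}=E\frac1{n-3+2J}\le\min\Bigl\{\frac1{n-3},\frac2\nu\Bigr\}.
$$

Hence $E(1/S_T)\le CV/(nB)$ and $E\Xi_T\le C\Xi$. This proves (12). $\square$

### B.4 Proof of Theorem 4

*Part (a).* Take $\beta=0$, $\sigma_b^2=0$, and $x_i=c_i\beta_0$. Then $M_{1i}=0$ and $Y_i\sim N(\beta_0,s_i^2)$. The $U_i$ are independent of $Y$, and their distribution is free of $\beta_0$. Under a $N(0,a)$ prior for $\beta_0$, the Bayes risk is

$$
\frac{\sum_is_i^{-2}}{a^{-1}+\sum_is_i^{-2}},
$$

which tends to 1 as $a\to\infty$.

*Part (b).* Let $M=\lfloor n/p\rfloor$, $\gamma_l=1+l/M$, and $\eta=n^{-4}$. Let $\iota_j$ be the $j$th coordinate vector of $\mathbb R^p$. Label $pM$ of the areas by pairs $(j,l)$ with $j\le p$ and $l\le M$, and set $c_{jl}=\gamma_l\iota_j$. In any remaining area, set $c_i=0$ and $x_i=0$. Define the configuration by

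$$
e_i\sim N(0,1),\qquad u_i=c_ie_i+\eta N_i,
$$

where $N_i\sim N(0,I_p)$ is independent of $e_i$.

Let $\beta_0=\sigma_b^2=0$ and $\mu=\frac12\sqrt{\log M}$. Draw $L_1,\dots,L_p$ independently and uniformly from $\{1,\dots,M\}$. Put

$$
\frac1{\beta_j}=\gamma_{L_j}+M^{-2},\qquad
\theta_{jl}=\frac{\mu M^{-2}}{1/\beta_j-\gamma_l},\qquad
x_{jl}=\frac{\theta_{jl}}{\beta_j}\,\iota_j .
$$

Then (2) holds. Also $U_{jl}=\mu M^{-2}\iota_j+\eta N_{jl}$, so the $U_i$ carry no information about $L$. The prediction problem splits into $p$ independent normal mean problems in $\mathbb R^M$.

In block $j$, the coordinate $L_j$ of the mean equals $\mu$, and every other coordinate is at most $\mu/(M-1)$ in absolute value. Since $M\ge26$, the $M$ possible mean vectors are pairwise more than $\mu$ apart. Each distribution has Kullback–Leibler divergence at most $\mu^2$ from $N(0,I_M)$. By Fano's inequality, any estimator of $L_j$ errs with probability at least

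$$
1-\frac{\mu^2+\log2}{\log M}\ge\frac12 .
$$

Each block therefore has Bayes risk at least $\mu^2/8$, and the total is at least $(p/32)\log M$.

Finally, $V_i=k_i^2+\eta^2\|\beta\|^2$, with $\|\beta\|^2\le p$ and $|k_i|\ge1/(3M^2)$. Hence

$$
\sum_iM_{1i}=\sum_i\frac{\eta^2\|\beta\|^2}{V_i}\le9npM^4\eta^2\le9n^{-3}.
$$

The worst-case regret is at least $(p/32)\log M-9n^{-3}\ge(p/40)\log M$.

When $p=1$, there are no remaining areas, and $\Psi_{uui}=\gamma_i^2+\eta^2\in[1,5]$. The correlations $\rho_i$ satisfy $1-\rho_i^2\ge\eta^2/5$. Therefore $\kappa\le5$ and $\Lambda\le\max_i4/(1-\rho_i^2)\le20n^8$. $\square$
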